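\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.6cm]{geometry}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Circ}{\mathbb{S}^1}
\newcommand{\Bb}{\mathcal{B}}
\newcommand{\Pp}{\mathcal{P}}
\newcommand{\Tt}{\mathcal{T}}
\newcommand{\Aa}{\mathcal{A}}
\newcommand{\gm}{\gamma}
\newcommand{\GA}{\Gamma}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ee}{\mathbf{e}}
\DeclareMathOperator{\sgn}{sgn}

\title{Non-Existence of Geodesics with Bochner Velocity\\ on Shape Spaces with Bounded Variation Metrics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper shows that the shortest path problem for the $BV^2$ Finsler metric on closed planar curves is not even locally solvable in the Bochner class $H^1([0,1],BV^2)$, where it was posed by Nardi, Peyr\'e and Vialard. Every immersed $BV^2$-curve is the center of a ball containing a dense set of curves that no shortest path of this class reaches from the center. If the center is of class $C^3$, there are such curves of class $C^{2,1/5}$. We also construct arbitrarily close pairs of parameterized $C^\infty$ curves with no shortest path. These two regular families are counterexamples for the $W^{2,1}$ metric as well. For curves up to reparameterization, we start from any bi-Lipschitz embedded $BV^2$-curve of length greater than $6$, compute its distance to an explicit family of nearby shapes, and prove that this distance is not attained. Existence theorems for $BV^2$ geodesics must therefore allow velocities that are not strongly measurable.
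\end{abstract}

\section{Introduction}

This paper examines how regular a shortest path between two planar curves can be required to be, when deformations are measured by the total variation of their arclength derivative. The usual requirement is that the velocity be Bochner integrable in the Banach space on which the manifold of curves is modeled. For Sobolev metrics of integer order at least two, shortest paths with this property exist. We prove that for the $BV^2$ metric they fail to exist in every neighborhood of every curve.

The obstruction is that the second derivatives of a Bochner velocity are dominated, at almost all times, by a single measure on the circle. Such a velocity can have hinges, but the hinges cannot slide along the curve. We show that this restriction is incompatible with minimality for a locally dense set of targets, and also for some smooth ones.

\subsection{Previous Works}

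\paragraph{Sobolev metrics on curves.}
The $H^k$ metrics, $k\ge2$ integer, are geodesically complete~\cite{BMM}, and any two curves in the same component are joined by a minimizing geodesic~\cite{NPV,Br1}. Extensions to curves with values in a manifold are given in~\cite{BaMaMi}. These metrics are strong Riemannian metrics, so existence between nearby curves already follows from the inverse function theorem.

\paragraph{The $BV^2$ Finsler metric.}
The space of $BV^2$-curves was used in~\cite{CNPV} to model articulated deformations. Its geodesic problem was formulated by Nardi, Peyr\'e and Vialard~\cite{NPV}, with paths in the Bochner space $H^1([0,1],BV^2)$. Their Theorem~2.25 states that two curves at finite distance are joined by a minimizer in this class. Their Section~2.5 states the same for curves up to reparameterization.

They obtain the limit velocity from a martingale that converges in $H^1(\Circ)$. Lower semicontinuity bounds the $BV^2$-norm of this limit, but it does not make the limit strongly measurable in the non-separable space $BV^2$. Moving singularities are the classical reason why spaces of this kind lack the Radon--Nikodym property; see~\cite{DU} and the discussion in~\cite[Section~2.4]{NPV}. This observation alone does not decide whether the statements hold. Indeed, in any Banach space, with or without that property, two points are joined by a smooth shortest path, namely a segment.

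\paragraph{Non-existence in infinite dimensions.}
Grossman~\cite{Gr} and Atkin~\cite{At} constructed complete Hilbert manifolds on which the Hopf--Rinow theorem fails. Ekeland~\cite{Ek} proved that, on a complete connected Hilbert manifold, minimizing geodesics still reach a dense $G_\delta$ set of targets. These counterexamples are necessarily non-local. In shape analysis, Bruveris~\cite{Br2} found two Lipschitz curves with no optimal reparameterization for the square root velocity metric, which is a weak metric of order one. To our knowledge, no counterexample has been published for the $BV^2$ or $W^{2,1}$ metrics, whose norms are locally equivalent to the norm of the model space.

\subsection{Contributions}

Throughout, a geodesic is an energy minimizer in the Bochner class.

Section~\ref{sec:stat} recalls the setting and derives, by standard convex duality, the first-order conditions that we need.

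Section~\ref{sec:dense} contains the main result, Theorem~\ref{thm:dense}. For every immersed $BV^2$-curve $\gm_0$, the curves that are not joined to $\gm_0$ by a geodesic are norm dense in a ball around $\gm_0$. If $\gm_0$ is $C^3$, counterexamples of class $C^{2,1/5}$ are dense among the $W^{2,1}$-curves of this ball. In particular, \cite[Theorem~2.25]{NPV} does not hold as stated, and assuming that the two curves are close does not repair it.

Section~\ref{sec:smooth} shows that assuming smoothness does not repair it either. Theorem~\ref{thm:smooth} treats a $C^\infty$ curve that is affine on an arc, together with suitable small reparameterizations of it. It also shows that the existence theorem for $H^2$ has no counterpart for $W^{2,1}$.

Section~\ref{sec:geom} deals with curves up to reparameterization. For a bi-Lipschitz embedded curve of length greater than $6$, such as the unit circle, Theorem~\ref{thm:geom} gives explicit shapes at distance exactly $6\eps$, for all small $\eps$, and shows that this distance is not attained.

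None of these results excludes minimizers with a weaker measurability in time. Remark~\ref{rem:weak} explains what they imply about such minimizers.

\section{Stationary Paths in the Space of $BV^2$-Curves}\label{sec:stat}

In this section we associate a measure with every path and a system of multipliers with every geodesic. We then describe how the multiplier of the second-order term evolves.

\subsection{Curves, Paths, and Geodesics}

Let $\Circ=\R/\mathbb Z$. We write $Dg$ for the distributional derivative of $g\in BV$, and $|Dg|$ for its total variation with respect to the Euclidean norm. The space $BV^2$ consists of the $f\in W^{1,1}(\Circ,\R^2)$ with $f'\in BV$, and $\|f\|_{BV^2}=\|f\|_{L^1}+\|f'\|_{BV}$.

We use the following standard facts. The space $BV$ is a Banach algebra embedded in $L^\infty$, and the Leibniz rule holds at all points where one of the factors is continuous. The non-atomic part of $Dg$ obeys the classical chain rule, and it vanishes on every level set of $g$ \cite[Theorem~3.96, Propositions~3.73 and~3.92]{AFP}.

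\begin{defn}[{\bf geodesics}, following~\cite{NPV}]
Let $\Bb$ be the open set of all $\gm\in BV^2$ with $\operatorname{ess\,inf}|\gm'|>0$. For $\gm\in\Bb$ and $f\in BV^2$, set
\[
\|f\|_\gm=\int_{\Circ}|f||\gm'|\dd s+\int_{\Circ}|f'|\dd s+\Big|D\frac{f'}{|\gm'|}\Big|(\Circ).
\]
The class $\Pp(\gm_0,\gm_1)$ consists of the maps $\GA:[0,1]\to\Bb$ from $\gm_0$ to $\gm_1$ that are primitives of a function $\GA_t$ in the Bochner space $L^2([0,1],BV^2)$. The energy and the length of $\GA$ are
\[
E(\GA)=\int_0^1\|\GA_t\|_{\GA(t)}^2\dd t,\qquad \ell(\GA)=\int_0^1\|\GA_t\|_{\GA(t)}\dd t .
\]
We set $d(\gm_0,\gm_1)^2=\inf_{\Pp(\gm_0,\gm_1)}E$ and call a minimizer a \emph{geodesic}. A \emph{$W^{2,1}$-geodesic} is a minimizer of $E$ on $\Pp(\gm_0,\gm_1)\cap H^1([0,1],W^{2,1})$.
\end{defn}

We have $\ell^2\le E$. Conversely, if $\delta>0$ and we take as new time the normalized primitive of $\|\GA_t\|_{\GA(t)}+\delta$, we get a path with speed at most $\ell(\GA)+\delta$. Hence $d=\inf\ell$, and geodesics of either kind minimize the length in their class.

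Along a path we use the notation
\[
v=\GA_t,\qquad u=\GA',\qquad r=1/|u|,\qquad T=ru,\qquad w=rv',\qquad \ell=\ell(\GA).
\]
Unless stated otherwise, $C$ and $c$ are positive constants that depend only on $\gm_0$.

By functional calculus in the algebra $BV$, the maps $\gm\mapsto|\gm'|^{\pm1}$ are smooth from $\Bb$ to $BV$. The norms $\|\cdot\|_\gm$ are therefore uniformly equivalent to $\|\cdot\|_{BV^2}$ on a ball around $\gm_0$. A path starting at $\gm_0$ cannot leave this ball if $\ell$ is below a threshold depending only on $\gm_0$. We call such paths \emph{short}. They satisfy, for all $t,\tau$,
\begin{equation}\label{eq:short}
\int_0^1\|v\|_{BV^2}\dd t\le C\ell,\qquad \big\||u(t)|-|u(\tau)|\big\|_{BV}+\|r(t)-r(\tau)\|_{BV}\le C\ell .
\end{equation}

For a finite Borel measure $\mu\ge\mathrm ds$, let $X_\mu=\{f\in BV^2: Df'\ll\mu\}$. This is a closed separable subspace of $BV^2$, and $X_{\mathrm ds}=W^{2,1}$.

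\begin{lem}[{\bf control measure}]\label{lem:control}
Every $\GA\in\Pp(\gm_0,\gm_1)$ belongs to $H^1([0,1],X_\mu)$ for some finite measure $\mu\geq \mathrm ds$. We call $\mu$ a control measure of $\GA$.
\end{lem}

\begin{proof}
Since $v$ is strongly measurable, some closed separable subspace contains $\gm_0$ and almost all values of $v$. Take a dense sequence $(f_j)$ in its unit ball and put $\mu=\mathrm ds+\sum_j2^{-j}|Df_j'|$.
\end{proof}

The condition $Dg\ll\mu$ is preserved by products and by composition with Lipschitz maps. We can thus write
\[
Du(t)=y(t,\cdot)\,\mu,\qquad Dw(t)=\eta(t,\cdot)\,\mu,\qquad y,\eta\in L^1(\mathrm dt\otimes\mu).
\]

\subsection{First-Order Conditions}

\begin{defn}[{\bf stationary paths}]
A path $\GA$ is \emph{stationary} if it has a control measure $\mu$ such that, for every $h\in H^1_0([0,1],X_\mu)$, the right derivative of $\eps\mapsto\ell(\GA+\eps h)$ at $0$ is non-negative.
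\end{defn}

This derivative exists, as the next proof shows. Geodesics are stationary, and so are $W^{2,1}$-geodesics, with $\mu=\mathrm ds$.

\begin{prop}[{\bf multipliers}]\label{prop:mult}
Let $\GA$ be stationary. There are Borel maps $\beta,\xi,q$ from $[0,1]\times\Circ$ to the closed unit disc with
\begin{equation}\label{eq:align}
\beta\cdot v=|v|,\quad \xi\cdot v'=|v'|\quad(\mathrm dt\otimes\mathrm ds\text{-a.e.}),\qquad q\cdot\eta=|\eta|\quad(\mathrm dt\otimes\mu\text{-a.e.}),
\end{equation}
such that the functionals
\begin{align*}
\langle p(t),f\rangle&=\int\beta\cdot f\,|u|\dd s+\int\xi\cdot f'\dd s+\int q\cdot\mathrm dD(rf'),\\
F(t,g)&=\int|v|\,g\dd s-\int q\cdot\mathrm dD(rgw)
\end{align*}
satisfy
\begin{equation}\label{eq:EL}
\int_0^1\big(\langle p(t),h_t\rangle+F(t,T\cdot h')\big)\dd t=0\qquad\forall\,h\in H^1_0([0,1],X_\mu).
\end{equation}
\end{prop}

\begin{proof}
The length is the norm of $\Psi(\GA)=(v|u|,v',\eta)$ in the $\ell^1$-sum of three $L^1$ spaces of $\R^2$-valued functions. The map $\Psi$ has the directional derivative
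\[
\Psi'h=\Big(h_t|u|+(T\cdot h')v,\ \ h_t',\ \ \frac{\mathrm d}{\mathrm d\mu}D\big(rh_t'-r(T\cdot h')w\big)\Big),
\]
which is linear in $h$. Stationarity and the convexity of the norm give $\|\Psi(\GA)+\Psi'h\|\ge\|\Psi(\GA)\|$ for all $h$. By the Hahn--Banach theorem, some functional $(\beta,\xi,q)$ of norm at most one vanishes on the range of $\Psi'$ and takes the value $\|\Psi(\GA)\|$ at $\Psi(\GA)$. These two properties are \eqref{eq:EL} and \eqref{eq:align}.
\end{proof}

Apply \eqref{eq:EL} to products of a function of $t$ with an element of a countable dense subset of $X_\mu$. We obtain a set $\Tt\subset[0,1]$ of full measure such that
\begin{equation}\label{eq:mom}
\langle p(t)-p(t'),f\rangle=\int_{t'}^tF(\tau,T\cdot f')\dd\tau\qquad\forall\,t,t'\in\Tt,\ f\in X_\mu .
\end{equation}
We may assume that \eqref{eq:align} holds almost everywhere on $\Circ$ for each $t\in\Tt$. For a short path, $|F(t,g)|\le C\|v(t)\|_{BV^2}\|g\|_{BV}$. Therefore, for $t,t'\in\Tt$,
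\begin{equation}\label{eq:slow}
\langle p(t),v(t)\rangle=\|v(t)\|_{\GA(t)},\qquad|\langle p(t)-p(t'),f\rangle|\le C\ell\,\|f'\|_{BV}.
\end{equation}

\subsection{Transport of the Second Derivative}

Let $\mu^c$ be the non-atomic part of $\mu$. At a point $s$ that is not an atom of $\mu$, the functions $u(t)$ and $w(t)$ are continuous, and we define the matrices
\[
A=w\,T^\top,\qquad \Phi_t=-\Phi A,\quad\Phi(1)=\mathrm{Id},\qquad M=|u|\,\Phi .
\]
We also introduce the measure
\[
\sigma=\mathrm ds+|D\gm_0'|+\int_0^1\big(|Dv'|+|Dw|\big)\dd t\ \ll\ \mu .
\]
For a short path, \eqref{eq:short} and Gronwall's inequality give $M=|\gm_0'|\,\mathrm{Id}+O(\ell)$. They also show that $u$, $\Phi^{\pm1}$ and $M$ vary by at most $C\sigma([a,b])$ between two points $a$ and $b$, uniformly in $t$. Below, $[g]_{t_0}^t$ stands for $g(t)-g(t_0)$.

\begin{lem}[{\bf transport}]\label{lem:transport}
Let $\GA$ be a short stationary path and let $t_0\in\Tt$.
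\begin{itemize}
\item[(i)] At $\mu^c$-almost every point,
\begin{equation}\label{eq:Y}
Y:=y(1)-\Phi(0)y(0)=\int_0^1M\eta\dd t .
\end{equation}
\item[(ii)] For $t\in\Tt$, the function $\zeta(t)=[rq]_{t_0}^t+\int_{t_0}^trA^\top q\dd\tau$ agrees $\mu^c$-a.e.\ with a $BV$-function, whose derivative is
\begin{equation}\label{eq:zeta}
D\zeta(t)=\big[q\,Dr+\xi\dd s\big]_{t_0}^t+\int_{t_0}^t\big(D(rA^\top)\,q-|v|\,T\dd s\big)\dd\tau-B(t)\dd s .
\end{equation}
Here $B(t)$ is a primitive in $s$ of $[\beta|u|]_{t_0}^t$. Moreover $|\zeta(t)|\le C$ and $|D\zeta(t)|\le C\sigma$.
\item[(iii)] Let $\lambda=M(t_0)^{-\top}q(t_0)$. There is a set $\Omega$ of full $\mathrm dt\otimes\mu^c$-measure such that, whenever $(t,a)$ and $(t,b)$ belong to $\Omega$,
\begin{equation}\label{eq:two}
\big|q(t,b)-q(t,a)-M(t,a)^\top\big(\lambda(b)-\lambda(a)\big)\big|\le C\sigma([a,b]).
\end{equation}
\end{itemize}
\end{lem}

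\begin{proof}
(i) The chain rule applied to $u_t=|u|w$ gives $y_t=Ay+|u|\eta$ at $\mu^c$-almost every point. Hence $(\Phi y)_t=M\eta$.

(ii) Taking $f$ constant in \eqref{eq:mom} shows that $[\beta|u|]_{t_0}^t$ has mean zero. It therefore has a periodic primitive $B$ bounded by $C$. Let $m$ be the right-hand side of \eqref{eq:zeta}, so that $|m|\le C\sigma$. After adding a constant of size at most $C$ to $B$, we have $m(\Circ)=0$, and so $m=DZ$ for some $Z\in BV$. If $f\in X_\mu$ and $f'$ is continuous, the Leibniz rule turns \eqref{eq:mom} into
\[
0=\int\zeta(t)\cdot\mathrm dDf'+\int f'\cdot\mathrm dm=\int(\zeta(t)-Z)\cdot\mathrm dDf' .
\]
Here $Df'$ can be any vector measure of total mass zero that is absolutely continuous with respect to $\mu^c$. Thus $\zeta(t)-Z$ is $\mu^c$-a.e.\ constant. From now on $\zeta$ denotes the representative given by limits of Lebesgue averages in $s$, which is jointly measurable.

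(iii) At $\mu^c$-almost every point, $rq-\zeta$ agrees for a.e.\ $t$ with an absolutely continuous function of $t$, whose derivative is $-rA^\top q$. Since $(\Phi^{-\top})_t=\Phi^{-\top}A^\top$, the derivative of $\Phi^{-\top}(rq-\zeta)$ is $-\Phi^{-\top}A^\top\zeta$. Integrating from $t_0$, we get
\[
q=M^\top(\lambda+G),\qquad G(t)=\Phi(t)^{-\top}\zeta(t)-\int_{t_0}^t\Phi^{-\top}A^\top\zeta\dd\tau ,
\]
on a set $\Omega$ of full measure. Both $\lambda$ and $G$ are bounded by $C$. By (ii) and the definition of $\sigma$, we have $|G(t,a)-G(t,b)|\le C\sigma([a,b])$. This gives \eqref{eq:two}.
\end{proof}

\section{A Dense Set of Curves Without Geodesics}\label{sec:dense}

In this section we perturb the target so that the direction of its second derivative oscillates at all scales. The multiplier $\lambda$ is forced to follow these oscillations. On the other hand, by \eqref{eq:Y}, a typical point of the perturbation has $\eta\ne0$ during a set of times of positive measure. Each of these times confines $\lambda$ near an ellipse, and two different ellipses leave no room for the oscillations.

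\subsection{Two Preliminary Lemmas}

\begin{lem}[{\bf an arc with almost constant multiplier}]\label{lem:arc}
For every $\kappa>0$ there are an integer $n$ and a number $\ell_0>0$, depending only on $\gm_0$ and $\kappa$, with the following property. Let $\GA\in\Pp(\gm_0,\gm_1)$ be stationary, with $\ell\le\ell_0$ and $\gm_1'\ne\gm_0'$. Then there is an arc $J$ among the arcs $J_i=[i/n,(i+1)/n)$ such that
\[
|q(t)-q(t')|\le\kappa\quad\mu\text{-a.e.\ on }J,\qquad\forall\,t,t'\in\Tt .
\]
\end{lem}

\begin{proof}
\emph{Step 1: Oscillation on each arc.} Let $\mu_1,\mu_2\ll\mu$ be probability measures on $J_i$, and let $e$ be a unit vector. Let $g$ vanish outside $J_i$ and satisfy $Dg=e(\mu_1-\mu_2)$, so that $|g|\le1$. Define $f\in X_\mu$ by $f(0)=0$ and $f'=|\gm_0'|(g-\bar g)$, where the constant $\bar g$ gives $f'$ mean zero. Then $\|f\|_{L^\infty}+\|f'\|_{L^1}\le C/n$ and $\|f'\|_{BV}\le C$. By \eqref{eq:short}, the measure $D(r(t)f')-Dg$ has total variation at most $C\ell$. So \eqref{eq:slow} yields
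\[
\Big|\int(q(t)-q(t'))\cdot e\dd(\mu_1-\mu_2)\Big|\le C(1/n+\ell).
\]
Thus the $\mu$-essential oscillation of $q(t)-q(t')$ on each $J_i$ is at most $C(1/n+\ell)$.

\medskip\noindent
\emph{Step 2: Smallness on one arc.} Put
\[
m(\tau)=|Dw(\tau)|(\Circ),\qquad\rho=\int_0^1|\eta|\dd\tau,\qquad\bar m=\int_0^1m(\tau)\dd\tau=\int\rho\dd\mu .
\]
Since $\int w|u|\dd s=0$, we have $\|w(\tau)\|_{L^\infty}\le m(\tau)$ and $\|v'(\tau)\|_{BV}\le Cm(\tau)$. It follows that $\bar m>0$ and that $\|u(t)-u(\tau)\|_{L^\infty}\le C\bar m$. For $t,\tau\in\Tt$, estimates \eqref{eq:slow} and \eqref{eq:short} give
\begin{align*}
\|v(\tau)\|_{\GA(\tau)}&\le\langle p(t),v(\tau)\rangle+C\ell m(\tau)\\
&\le\int\big(|v||u|+|v'|\big)(\tau)\dd s+\int q(t)\cdot\eta(\tau)\dd\mu+C\ell m(\tau)+C\bar m\|v(\tau)\|_{L^\infty}.
\end{align*}
We cancel the first integral and integrate in $\tau$, which gives
\[
\int_0^1\!\!\int\big(|\eta(\tau)|-q(t)\cdot\eta(\tau)\big)\dd\mu\dd\tau\le C\ell\bar m .
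\]
By \eqref{eq:align}, the integrand is at least $\frac12|\eta(\tau)||q(t)-q(\tau)|^2$. Using this for both $t$ and $t'$, we obtain $\int|q(t)-q(t')|^2\rho\dd\mu\le C\ell\bar m$.

Choose $J$ with $\int_J\rho\dd\mu\ge\bar m/n$. The essential infimum of $|q(t)-q(t')|$ on $J$ is at most $C\sqrt{n\ell}$. By Step~1, its essential supremum is at most $C(\sqrt{n\ell}+1/n+\ell)$. It remains to choose first $n$ and then $\ell_0$.
\end{proof}

\begin{lem}[{\bf contact of ellipses}]\label{lem:ellipse}
Let $q_1,q_2\in\R^2$ be unit vectors and let $M_1,M_2$ be invertible matrices. Suppose that $\Delta_k\to0$, $\Delta_k\ne0$, and
\[
|q_i+M_i^\top\Delta_k|=1+o(|\Delta_k|^4),\qquad i=1,2 .
\]
Then $M_1M_1^\top=M_2M_2^\top$.
\end{lem}

\begin{proof}
Parameterize the ellipse $\{\Delta:|q_1+M_1^\top\Delta|=1\}$ by $\Delta(\theta)=M_1^{-\top}(R_\theta q_1-q_1)$, where $R_\theta$ is the rotation of angle $\theta$. Then $\Delta_k=\Delta(\theta_k)+o(|\Delta_k|^4)$, with $|\theta_k|$ comparable to $|\Delta_k|$. The function $|q_2+M_2^\top\Delta(\theta)|^2-1$ is a trigonometric polynomial of degree at most two, and its value at $\theta_k$ is $o(\theta_k^4)$. It has a zero of order at least five, so it vanishes identically. The two ellipses coincide, and hence so do their matrices $M_iM_i^\top$.
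\end{proof}

\subsection{Rough Pairs of Curves}

We use a self-affine zigzag of the classical Bolzano type. The \emph{intervals of generation $j$} are the $18^j$ equal half-open subintervals of $[0,1)$. Let $\psi_0(x)=x$. Suppose that $\psi_j$ maps the closure of each interval of generation $j$ affinely onto a closed dyadic interval of length $2^{-j}$. To get $\psi_{j+1}$, replace each affine piece by a zigzag with the same end values that crosses the same dyadic interval nine times at constant speed. Each crossing consists of two intervals of generation $j+1$, one for each half of the dyadic interval. The uniform limit $\psi:[0,1]\to[0,1]$ oscillates by at most $2^{-j}$ on each interval of generation $j$. Since $18<2^5$, it is H\"older continuous with exponent $1/5$.

The value of $\psi$ can be used as a coordinate. Let $\omega\in\{1,\dots,9\}^{\mathbb N}$. To each dyadic interval $Q\subset[0,1)$ of length $2^{-j}$ we assign an interval $K(\omega,Q)$ of generation $j$, starting with $K(\omega,[0,1))=[0,1)$. If $Q'$ is a half of $Q$, then $K(\omega,Q')$ is the part of the $\omega_{j+1}$-th crossing in $K(\omega,Q)$ that corresponds to $Q'$. Every interval of generation $j$ arises from exactly one choice of $(\omega_1,\dots,\omega_j,Q)$.

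For $\phi\in[0,1)$, the closures of the intervals $K(\omega,Q)$ with $Q\ni\phi$ shrink to a point $x(\omega,\phi)$, and $\psi(x(\omega,\phi))=\phi$. If $\omega$ and $\phi$ are independent and uniformly distributed, then $x(\omega,\phi)$ is uniformly distributed.

We write $\ee(\phi)=(\cos\pi\phi,\sin\pi\phi)$. If $\nu$ is a non-atomic probability measure on a closed arc $I$, we denote by $x_\nu:I\to[0,1]$ its distribution function and put $\phi_\nu=\psi\circ x_\nu$.

\begin{defn}[{\bf rough pairs}]
The pair $(\gm_0,\gm_1)$ is \emph{$\kappa$-rough} on a closed arc $I$ if $|I|+|D\gm_0'|(I)\le\kappa$ and the following holds. There are a non-atomic probability measure $\nu$ on $I$, a number $\alpha>0$, and $1$-Lipschitz maps $\chi_0,\chi_1:I\to\R^2$ bounded by $\kappa$, such that the $\nu$-absolutely continuous parts of $D\gm_0'$ and $D\gm_1'$ are, respectively,
\[
\alpha\chi_0\,\nu\qquad\text{and}\qquad\alpha\big(\ee(\phi_\nu)+\chi_1\big)\,\nu .
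\]
\end{defn}

\begin{prop}[{\bf obstruction}]\label{prop:rough}
For every $\gm_0\in\Bb$ there are $\kappa,\ell_0>0$ and an integer $n$ with the following property. If $(\gm_0,\gm_1)$ is $\kappa$-rough on a subarc of each $J_i=[i/n,(i+1)/n)$, then $\Pp(\gm_0,\gm_1)$ contains no stationary path of length at most $\ell_0$.
\end{prop}

\begin{proof}
The constants below do not depend on $\kappa$, which is taken small enough in terms of them. Let $n$ and $\ell_0\le\kappa$ be given by Lemma~\ref{lem:arc}, and suppose that $\GA$ is a stationary path with $\ell\le\ell_0$. We work on a rough subarc $I$ of the arc $J$ given by that lemma. Note that $\sigma(I)\le C\kappa\le1$. Fix $t_0\in\Tt$, and let $Y,\lambda,\Omega$ be as in Lemma~\ref{lem:transport}.

Since $\nu\ll|D\gm_1'|\ll\mu$ and $\nu$ has no atoms, we have $\nu\ll\mu^c$. At $\nu$-almost every point, $Y$ is a positive multiple of $\ee(\phi_\nu)+\chi_1-\Phi(0)\chi_0$. Hence, outside a $\nu$-null set, $\hat Y=Y/|Y|$ satisfies
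\begin{equation}\label{eq:Yhat}
|\hat Y-\ee(\phi_\nu)|\le C\kappa,\qquad|\hat Y(a)-\hat Y(b)|\le C|\phi_\nu(a)-\phi_\nu(b)|+C\sigma([a,b]).
\end{equation}
By \eqref{eq:Y}, the function $\rho=\int_0^1|\eta|\dd t$ satisfies $0<|Y|\le C\rho$ at $\nu$-almost every point.

\medskip\noindent
\emph{Step 1: The multiplier $\lambda$ turns.} We have $\eta=|\eta|q$, and $|q|=1$ where $\eta\ne0$. Lemma~\ref{lem:arc} and \eqref{eq:Y} therefore give, $\nu$-a.e.,
\[
1-\kappa\le|q(t_0)|\le1,\qquad Y=|\gm_0'|\,\rho\,\big(q(t_0)+O(\kappa)\big).
\]
So $q(t_0)=\ee(\phi_\nu)+O(\kappa)$ and $\lambda=\ee(\phi_\nu)/|\gm_0'|+O(\kappa)$. With $c_0=1/(2\|\gm_0'\|_{L^\infty})$, the first component of $\lambda$ satisfies, $\nu$-a.e.,
\begin{equation}\label{eq:turn}
\lambda_1\ge c_0\ \text{ where }\phi_\nu<\tfrac14,\qquad\lambda_1\le-c_0\ \text{ where }\phi_\nu>\tfrac34 .
\end{equation}

\medskip\noindent
\emph{Step 2: A modulus of continuity.} We claim that, for $a,b$ outside a $\nu$-null set,
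\begin{equation}\label{eq:modulus}
|\lambda(a)-\lambda(b)|\le C|\phi_\nu(a)-\phi_\nu(b)|+C\sigma([a,b])^{1/2}.
\end{equation}
Put $\Delta=\lambda(b)-\lambda(a)$ and $\delta=\sigma([a,b])\le1$. By \eqref{eq:two}, $|q(t,a)+M(t,a)^\top\Delta|^2\le1+C\delta$ for a.e.\ $t$. We expand the square at the times where $\eta(t,a)\neq0$, multiply by $|\eta(t,a)|$, and integrate. By \eqref{eq:Y}, this gives
\[
2\,Y(a)\cdot\Delta\le\big(C\delta-c|\Delta|^2\big)\rho(a).
\]
If $c|\Delta|^2\le2C\delta$, the claim holds. Otherwise $\hat Y(a)\cdot\Delta\le-c'|\Delta|^2$, where $c'>0$ depends only on $\gm_0$. Exchanging $a$ and $b$ gives $\hat Y(b)\cdot\Delta\ge c'|\Delta|^2$. Hence $2c'|\Delta|\le|\hat Y(a)-\hat Y(b)|$, and \eqref{eq:Yhat} proves the claim.

\medskip\noindent
\emph{Step 3: Restriction to a thin set.} For almost every $(\omega,\phi)$ there is a unique point $s(\omega,\phi)\in I$ with $x_\nu(s(\omega,\phi))=x(\omega,\phi)$. This point has law $\nu$ and satisfies $\phi_\nu(s(\omega,\phi))=\phi$. Almost surely it belongs to all the arcs $I(\omega,Q)=x_\nu^{-1}(K(\omega,Q))$ with $Q\ni\phi$. Define an atomic measure on $[0,1]$ by
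\[
m_\omega=\sum_{Q\text{ dyadic}}\sigma\big(I(\omega,Q)\big)^{1/4}\,\delta_{\text{midpoint of }Q}.
\]
The preimages under $x_\nu$ of the $18^j$ intervals of generation $j$ are disjoint. By H\"older's inequality, and since $18^{3/4}<9$,
\[
\int m_\omega([0,1])\dd\omega\le\sum_{j\ge0}9^{-j}\,18^{3j/4}\,\sigma(I)^{1/4}\le C\kappa^{1/4}.
\]
By Markov's inequality and Fubini's theorem, we can fix $\omega$ such that $m_\omega([0,1])\le C\kappa^{1/4}$ and such that, for a.e.\ $\phi$, the point $s(\phi)=s(\omega,\phi)$ avoids all the null sets above. We can also require that, for a.e.\ $(t,\phi)$, the point $(t,s(\phi))$ lies in $\Omega$ and satisfies
\begin{equation}\label{eq:active}
\eta\ne0\ \Longrightarrow\ |q|=1\text{ and }w\ne0 .
\end{equation}
The last property holds because the non-atomic part of $Dw(t)$ vanishes on $\{w(t)=0\}$.

The midpoint of the smallest dyadic interval containing two numbers $\phi$ and $\phi'$ lies between them. Hence, outside a null set,
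\begin{equation}\label{eq:thin}
\sigma\big([s(\phi),s(\phi')]\big)^{1/4}\le m_\omega([\phi,\phi']),
\end{equation}
where the endpoints of an interval may be written in either order. By \eqref{eq:modulus}, the function $\phi\mapsto\lambda(s(\phi))$ agrees a.e.\ with a $BV$-function $g$ such that $|Dg|\le C(\mathrm d\phi+m_\omega)$. The total variation of $g$ is at least $2c_0$ by \eqref{eq:turn}, whereas its singular part has mass at most $C\kappa^{1/4}<c_0$. So $g'\ne0$ on a set of positive measure. Since $m_\omega$ is singular, its density vanishes almost everywhere.

We conclude that there is a set $Z$ of positive measure, contained in the set where $g=\lambda\circ s$ and \eqref{eq:thin} holds, at each point $\phi$ of which $g$ is differentiable and
\begin{equation}\label{eq:Z}
g'(\phi)\ne0,\qquad m_\omega([\phi,\phi'])=o(|\phi'-\phi|)\quad\text{as }\phi'\to\phi .
\end{equation}

\medskip\noindent
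\emph{Step 4: Two ellipses.} We have $M_t=MW$ with $W=(T\cdot w)\mathrm{Id}-wT^\top$. Thus $(MM^\top)_t=M(W+W^\top)M^\top$. If $w$ has coordinates $(w_T,w_N)$ in the frame $(T,T^\perp)$, then in this frame
\[
W+W^\top=\begin{pmatrix}0&-w_N\\-w_N&2w_T\end{pmatrix}.
\]
This matrix is non-zero whenever $w\ne0$.

For a.e.\ $\phi$, the set of times at which $\eta(t,s(\phi))\ne0$ has positive measure, because $\rho>0$. By \eqref{eq:active}, it meets each level set of the absolutely continuous map $t\mapsto MM^\top(t,s(\phi))$ in a null set. So $MM^\top$ takes different values at almost every pair of such times. Fubini's theorem now gives two times $t_1,t_2$ and a set $Z'\subset Z$ of positive measure such that, for all $\phi\in Z'$ and $i=1,2$,
\[
(t_i,s(\phi))\in\Omega,\qquad|q(t_i,s(\phi))|=1,\qquad MM^\top(t_1,s(\phi))\ne MM^\top(t_2,s(\phi)).
\]
Take $\phi\in Z'$ and $\phi_k\in Z'\setminus\{\phi\}$ with $\phi_k\to\phi$. Put $a=s(\phi)$ and $\Delta_k=g(\phi_k)-g(\phi)$. By \eqref{eq:Z}, $|\Delta_k|$ is comparable to $|\phi_k-\phi|$ for large $k$. By \eqref{eq:thin} and \eqref{eq:Z}, $\sigma([a,s(\phi_k)])=o(|\Delta_k|^4)$. Then \eqref{eq:two} gives
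\[
|q(t_i,a)+M(t_i,a)^\top\Delta_k|=1+o(|\Delta_k|^4),\qquad i=1,2 .
\]
This contradicts Lemma~\ref{lem:ellipse}.
\end{proof}

\subsection{Non-Existence of Geodesics}

\begin{thm}[{\bf dense non-existence}]\label{thm:dense}
Every $\gm_0\in\Bb$ is the center of an open $BV^2$-ball $U\subset\Bb$, on which $d(\gm_0,\cdot)$ is finite, with the following properties.
\begin{itemize}
\item[(i)] The curves of $U$ that are not joined to $\gm_0$ by a geodesic are dense in $U$.
\item[(ii)] Suppose that $\gm_0$ is of class $C^3$. Then the curves of $U$ of class $C^{2,1/5}$ that are joined to $\gm_0$ neither by a geodesic nor by a $W^{2,1}$-geodesic are dense in $U\cap W^{2,1}$.
\end{itemize}
\end{thm}

\begin{proof}
Let $\kappa,\ell_0,n$ be as in Proposition~\ref{prop:rough}. Choose $U$ so small that every segment from $\gm_0$ to a point of $U$ has length at most $\ell_0$. A geodesic of either kind from $\gm_0$ to a point of $U$ is then stationary and has length at most $\ell_0$. So it suffices to approximate a given $\gm_*\in U$ by curves $\gm_1=\gm_*+f$ such that $(\gm_0,\gm_1)$ is $\kappa$-rough on a subarc of each $J_i$.

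(i) Choose closed arcs $I_i\subset J_i$ with $0<|I_i|+|D\gm_0'|(I_i)\le\kappa$ and non-empty interior. By Fubini's theorem, almost every translate of a Lebesgue null Cantor set is null for $|D\gm_0'|+|D\gm_*'|$. Thus $I_i$ carries a non-atomic probability measure $\nu_i$ that is singular with respect to $\mathrm ds+|D\gm_0'|+|D\gm_*'|$. Let $f$ have mean zero and satisfy
\[
Df'=\alpha\sum_i\ee(\phi_{\nu_i})\,\nu_i-\bar c\dd s ,
\]
where $\bar c\in\R^2$ makes the total mass vanish. The pair is $\kappa$-rough on each $I_i$, with $\chi_0=\chi_1=0$. Moreover $\|f\|_{BV^2}\le Cn\alpha$, which tends to $0$ with $\alpha$.

(ii) By density we may assume that $\gm_*$ is smooth. Let $I_i$ be the arc of length $\alpha^2$ in the middle of $J_i$, and let $\nu_i$ be its normalized Lebesgue measure. Consider the continuous function that equals $\alpha^{-1}\ee(\phi_{\nu_i})$ on each $I_i$, is affine on the adjacent arcs of length $\alpha^2$, and vanishes elsewhere. Its mean $\bar c$ is $O(n\alpha)$. Let $f$ have mean zero and let $f''$ be this function minus $\bar c$. Then $f\in C^{2,1/5}$ and $\|f\|_{BV^2}\le Cn\alpha$. For small $\alpha$ the pair is $\kappa$-rough on each $I_i$, with $\chi_0=\alpha\gm_0''$ and $\chi_1=\alpha(\gm_*''-\bar c)$.
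\end{proof}

\section{Smooth Curves Without Geodesics}\label{sec:smooth}

In this section both endpoints are $C^\infty$, and they differ by a reparameterization of a straight piece. We first show that a short stationary path keeps this piece straight, and then that the resulting scalar problem has no stationary path.

\begin{thm}[{\bf smooth non-existence}]\label{thm:smooth}
Let $\gm_0$ be a $C^\infty$ immersion such that $\gm_0'=a_0e_1$ on a closed arc $S=[s_0,s_1]$, where $s_0<s_1$, $a_0>0$ and $e_1=(1,0)$. Let $k\in C^\infty(\Circ,\R)$ vanish outside $S$ and satisfy $k''\ne0$ a.e.\ on $S$. Then, for all small $\eps>0$, there is neither a geodesic nor a $W^{2,1}$-geodesic between $\gm_0$ and $\gm_0+\eps ke_1$.
\end{thm}

For instance, $\gm_0$ can be a smooth convex curve with a flat side, and one can take $k(s)=\exp\big(-1/((s-s_0)(s_1-s))\big)$ inside $S$.

\begin{proof}
Suppose that such a minimizer $\GA$ exists. It is stationary, and comparison with the segment gives $\ell\le C\eps$. In this proof, constants may also depend on $S$ and $k$, and the subscripts $1,2$ denote components of vectors. We write $o(1)$ for quantities that tend to zero with $\eps$, uniformly in $t\in\Tt$.

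\medskip\noindent
\emph{Step 1: The multipliers are almost constant on $S$.} We have $\eps ke_1=\int_0^1v\dd\tau$. By \eqref{eq:slow} and \eqref{eq:short},
\[
\eps\langle p(t),ke_1\rangle\ge\ell-C\ell^2,\qquad\eps\|ke_1\|_{\gm_0}\le\ell+C\ell^2 .
\]
Hence $\|ke_1\|_{\gm_0}-\langle p(t),ke_1\rangle\le C\ell$. Replacing $|u(t)|$ by $|\gm_0'|$ in the definition of $p(t)$ costs at most $C\ell$, so
\[
\int_S\Big(a_0|k|\,|\beta_1-\sgn k|+|k'|\,|\xi_1-\sgn k'|+\frac{|k''|}{a_0}\,|q_1-\sgn k''|\Big)\dd s\le C\ell .
\]
The hypothesis on $k''$ implies that $k'$ and $k$ are also non-zero a.e.\ on $S$. Therefore
\begin{equation}\label{eq:signs}
\int_S\big(|\beta_1-\sgn k|+|\xi_1-\sgn k'|+|q_1-\sgn k''|\big)\dd s=o(1).
\end{equation}

\medskip\noindent
\emph{Step 2: The piece $S$ stays straight.} Let $O=\Circ\setminus S$ and $g=\GA-\gm_0$. Let $j(t)\in\R^4$ collect the values of $g_1(t)$ at $s_0$ and $s_1$, and the limits of $g_1'(t)$ at these points from within $O$. Let $P[j]$ be the cubic polynomial on $S$ with these end values and slopes. Define
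\[
h_2=g_2\ \text{ on }\Circ,\qquad h_1=g_1\ \text{ on }O,\qquad h_1=P[j]\ \text{ on }S .
\]
Then $h\in H^1_0([0,1],X_\mu)$, because $g(0)=0$ and $g(1)=\eps ke_1$. With the convention $0/0=0$, put
\begin{align*}
N_O(t)&=\int_O\big(|v||u|+|v'|\big)\dd s+|Dw|(O),\\
N_S(t)&=\int_S\Big(\frac{v_2^2}{|v|}\,|u|+\frac{(v_2')^2}{|v'|}\Big)\dd s+\int_S\frac{\eta_2^2}{|\eta|}\dd\mu ,
\end{align*}
and let $\bar N_O,\bar N_S$ be their integrals in time. Note that $|j_t|+\|v'\|_{BV(O)}\le CN_O$. The first component of $h_t'$ is continuous at every point of $S$, including the endpoints. So \eqref{eq:align} gives
\[
\langle p,h_t\rangle=N_O+N_S+\int_S\big(\beta_1|u|P[j_t]+\xi_1P[j_t]'+q_1rP[j_t]''\big)\dd s+\int_Sq_1P[j_t]'\dd Dr .
\]
By \eqref{eq:short}, we have $|Dr|(S)\le C\ell$ and $|u|=a_0+O(\ell)$ on $S$. By \eqref{eq:signs}, the last two integrals add up to a fixed linear function of $j_t$, plus an error $o(1)|j_t|$. Since $\int_0^1j_t\dd t=0$, we obtain, for small $\eps$,
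\begin{equation}\label{eq:lower}
\int_0^1\langle p,h_t\rangle\dd t\ge\tfrac12\bar N_O+\bar N_S .
\end{equation}

We next estimate $T\cdot h'$. We have $|j(t)|+\|h'(t)\|_{BV(O)}\le C\bar N_O$. On the interior $S^\circ$ of $S$, we have $T\cdot h'=T_1P[j]'+ru_2^2$. The Cauchy--Schwarz inequality gives
\[
\|u_2(t)\|_{BV(S^\circ)}\le C\int_0^1\Big(\int_S|v_2'|\dd s+\int_S|\eta_2|\dd\mu\Big)\dd\tau\le C(\ell\bar N_S)^{1/2}.
\]
The $BV$-norm on the circle is controlled by the norms on $O$ and $S^\circ$. Thus $\|T\cdot h'\|_{BV}\le C(\bar N_O+\bar N_S)$ at all times. Now \eqref{eq:EL} and \eqref{eq:lower} give
\[
\tfrac12\bar N_O+\bar N_S\le C\ell(\bar N_O+\bar N_S).
\]
For small $\eps$ both quantities vanish. In particular, on $S$ we have $v_2=0$, $T=e_1$ and $r_t=-rw_1$.

\medskip\noindent
\emph{Step 3: A scalar identity.} From now on we work on $S^\circ$, with Lebesgue measure. A prime on a $BV$-function denotes the Lebesgue density of its derivative. All derivatives below are absolutely continuous with respect to $\mu$, so their singular parts lie in one Lebesgue null set. Taking densities therefore commutes with integration in time.

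Let $\Aa=\{(t,s)\in[0,1]\times S^\circ:\eta(t,s)\ne0\}$. We have $\int_0^1w_1\dd t=\log(1+\eps k'/a_0)$, and the derivative of this function is non-zero a.e. So, for a.e.\ $s$, the set of $t$ with $(t,s)\in\Aa$ has positive measure. Choose $t_0\in\Tt$ such that $S_0=\{s:(t_0,s)\in\Aa\}$ has positive measure. Then $\Aa_0=\Aa\cap([0,1]\times S_0)$ has positive measure.

Apply Lemma~\ref{lem:transport}(ii) with this $t_0$, and let $z=q_1-q_1(t_0)$. On $S^\circ$ we have $rA^\top=-r_t\,e_1e_1^\top$, so
\[
\zeta_1=rz-\int_{t_0}^tr_\tau z\dd\tau,\qquad\text{or equivalently}\qquad z=|u|\zeta_1-\int_{t_0}^t|u|_\tau\,\zeta_1\dd\tau .
\]
The second formula shows that $z(t)$ agrees a.e.\ with a $BV$-function satisfying $|Dz(t)|\le C\sigma$. The density of the first component of \eqref{eq:zeta} is
\[
\zeta_1'=r'z-\int_{t_0}^tr_\tau'z\dd\tau+[\xi_1]_{t_0}^t-\int_{t_0}^t|v|\dd\tau-B_1 .
\]
We compare this with the derivative of the first formula and obtain, for a.e.\ $(t,s)$,
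\begin{equation}\label{eq:scalar}
B_1+\int_{t_0}^t\big(|v|-r_\tau z'\big)\dd\tau=[\xi_1]_{t_0}^t-rz' .
\end{equation}

\medskip\noindent
\emph{Step 4: Contradiction.} Almost everywhere on $\Aa_0$ we have $z\in\{0,\pm2\}$, and hence $z'=0$. Almost everywhere on $\Aa_0$ we also have $w_1\ne0$ and $v_1\ne0$, and $w_1(t)$ is continuous at $s$. Near such a point, $v_1(t)$ and $w_1(t)$ have constant signs.

Considering the countably many arcs with rational endpoints, we find an arc $I\subset S^\circ$, two signs $\beta_*,\xi_*$, and a set $\Aa_1\subset\Aa_0\cap([0,1]\times I)$ of positive measure with the following property. At each $(t,s)\in\Aa_1$, identity \eqref{eq:scalar} holds, $z'=0$ and $\xi_1=\xi_*$; moreover $\beta_*v_1(t)>0$ on $I$ and $\xi_*w_1(t)>0$ a.e.\ on $I$.

By Fubini's theorem there are $a<b$ in $I$ such that the set $\Tt_1$ of times $t\in\Tt$ with $(t,a),(t,b)\in\Aa_1$ has positive measure. For $t\in\Tt_1$ we have $\beta_1(t)=\beta_*$ a.e.\ on $I$. So $B_1(t,b)-B_1(t,a)$ differs from $\beta_*\int_a^b|u(t)|\dd s$ by a constant. Subtracting \eqref{eq:scalar} at $a$ from \eqref{eq:scalar} at $b$, we see that the absolutely continuous function
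\[
R(t)=\beta_*\int_a^b|u(t)|\dd s+\int_{t_0}^t\big[\,|v|-r_\tau z'\,\big]_{s=a}^{s=b}\dd\tau
\]
is constant on $\Tt_1$. Its derivative thus vanishes a.e.\ on $\Tt_1$. But at almost every $t\in\Tt_1$ this derivative equals
\[
2\beta_*\big(v_1(t,b)-v_1(t,a)\big)=2\beta_*\int_a^b|u|\,w_1\dd s\ne0 .\qedhere
\]
\end{proof}

\section{Geometric Curves Without Geodesics}\label{sec:geom}

In this section we consider injective, counterclockwise oriented curves of $\Bb$ up to reparameterization. As in~\cite[Section~2.5]{NPV}, their distance is
\[
\mathcal D([\gm_0],[\gm_1])=\inf_{\varphi_0,\varphi_1}d(\gm_0\circ\varphi_0,\gm_1\circ\varphi_1),
\]
where $\varphi_0,\varphi_1$ are homeomorphisms of $\Circ$ that are of class $BV^2$ together with their inverses. The previous examples depend on the parameterization, so we need a different construction. It rests on a sharp embedding inequality.

\subsection{The Cost of Moving One Point}

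For $\gm\in\Bb$ and $s_*\in\Circ$, let $\operatorname{dist}_\gm(\cdot,s_*)$ be the arclength distance to $s_*$ along $\gm$, and define the tent function
\[
\Theta_{\gm,s_*}=\big(1-\tfrac12\operatorname{dist}_\gm(\cdot,s_*)\big)_+ .
\]

\begin{lem}[{\bf sharp embedding}]\label{lem:tent}
Let $\gm\in\Bb$ have length $L>6$, and let $e$ be a unit vector. Then $6\,e\cdot f(s_*)\le\|f\|_\gm$ for all $f\in BV^2$. Equality holds if and only if $f$ is a non-negative multiple of $\Theta_{\gm,s_*}e$.
\end{lem}

\begin{proof}
Use the arclength coordinate $x\in[-L/2,L/2]$, with $x=0$ at $s_*$. In this coordinate, $\|f\|_\gm=\int|f|\dd x+\int|f'|\dd x+\int\mathrm d|Df'|$. Define three scalar functions as follows. Let $q=1-\frac12(2-|x|)_+^2$. On $\{|x|<2\}$, let $\beta=1$ and $\xi=-\sgn x$. On the complementary arc, let $\beta=2/(L-4)<1$, and let $\xi$ increase affinely from $-1$ to $1$. All three functions are bounded by $1$, and $\beta-\xi'+q''=6\delta_0$ in the sense of distributions. Hence
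\[
6\,e\cdot f(0)=\int\beta\,e\cdot f\dd x+\int\xi\,e\cdot f'\dd x+\int q\,e\cdot\mathrm dDf'\le\|f\|_\gm .
\]
Equality forces $f=0$ where $\beta<1$, and $Df'=0$ on $\{0<|x|<2\}$, where $|q|<1$. It also forces $e\cdot f=|f|$. So $f$ is a non-negative multiple of $\Theta_{\gm,s_*}e$. Conversely, each of the three terms in the norm of $\Theta_{\gm,s_*}e$ equals $2$.
\end{proof}

\subsection{An Exact Distance That Is Not Attained}

Let $\gm_0\in\Bb$ be a counterclockwise bi-Lipschitz embedding with constant speed and length $L>6$. Examples are the unit circle and any simple polygon of perimeter greater than $6$. We use its arclength $x\in[-L/2,L/2]$ as parameter. Choose the origin of $x$ and a unit vector $e$ such that
\[
H(x):=e\cdot\big(\gm_0(0)-\gm_0(x)\big)>0\qquad\text{for }x\ne0 .
\]
For example, take a point where $|\gm_0|$ is maximal and let $e$ be its direction. Define
\[
\Lambda(t,x)=|x|\cosh\frac t2+H(x)\sinh\frac t2,\qquad
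\GA^*(t)=\gm_0+e\int_0^t\Big(1-\frac{\Lambda(\tau,\cdot)}2\Big)_+\dd\tau .
\]

\begin{thm}[{\bf geometric non-existence}]\label{thm:geom}
Let $\gm_0$ be as above. For all small $\eps>0$, the curve $\gm_1=\GA^*(\eps)$ belongs to $\Bb$, is injective and counterclockwise oriented, and satisfies
\[
\mathcal D([\gm_0],[\gm_1])=d(\gm_0,\gm_1)=6\eps .
\]
For all reparameterizations $\varphi_0,\varphi_1$, every path in $\Pp(\gm_0\circ\varphi_0,\gm_1\circ\varphi_1)$ has length strictly greater than $6\eps$.
\end{thm}

\begin{proof}
\emph{Step 1: Upper bound.} Let $V(t)=(1-\Lambda(t,\cdot)/2)_+\,e$. Since $|H'|\le1$, we have $\sgn(x)\Lambda_x\ge\exp(-t/2)$. So $\{\Lambda(t,\cdot)<2\}$ is an interval around $0$, contained in $[-2,2]$, whose endpoints depend continuously on $t$. On $[0,1]$, the map $V$ is thus bounded in $BV^2$ and continuous in $W^{1,1}$. The norms $\|\cdot\|_\gm$ are convex and lower semicontinuous on $W^{1,1}$, so Jensen's inequality gives
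\begin{equation}\label{eq:jensen}
\|\GA^*(t)-\GA^*(t')\|_\gm\le\int_{t'}^t\|V(\tau)\|_\gm\dd\tau\qquad\forall\,\gm\in\Bb,\ t'<t .
\end{equation}
In particular, $\GA^*$ is Lipschitz with values in $BV^2$. For small $t$, the curve $\GA^*(t)$ is therefore a counterclockwise bi-Lipschitz embedding in $\Bb$, of length greater than $6$.

The function $\Lambda$ is non-decreasing in $t$. So, wherever $\Lambda(t,x)<2$, integration in time gives
\[
e\cdot\GA^*_x=-\sgn(x)\sinh\frac t2-H'\cosh\frac t2,\qquad(e^\perp\cdot\GA^*_x)^2=1-H'^2 .
\]
Adding the squares of the two components, we find $|\GA^*_x|=|\Lambda_x|$ there. Since $\Lambda(t,0)=0$, the function $\Lambda(t,\cdot)$ is the arclength distance to $0$ along $\GA^*(t)$ until it reaches the value $2$. Hence $V(t)=\Theta_{\GA^*(t),0}\,e$ and $\|V(t)\|_{\GA^*(t)}=6$.

Interpolate $\GA^*$ on $[0,\eps]$ by a path that is piecewise affine in time, with step $\delta$. After rescaling time, this path belongs to $\Pp(\gm_0,\gm_1)$. During each step it stays within $C\delta$, in $BV^2$, of the curves $\GA^*(\tau)$ of that step. By \eqref{eq:jensen}, its length is at most $(6+C\delta)\eps$. Thus $\mathcal D([\gm_0],[\gm_1])\le d(\gm_0,\gm_1)\le6\eps$.

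\medskip\noindent
\emph{Step 2: Strict lower bound.} Assume that $6\eps<L-6$. Suppose that some $\GA\in\Pp(\gm_0\circ\varphi_0,\gm_1\circ\varphi_1)$ has length $\ell\le6\eps$. The length of the curve $\GA(t)$ changes at a rate of at most $\int|v'|\dd s\le\|v\|_{\GA(t)}$, so it stays greater than $6$.

Let $s_*$ be the parameter with $\GA(1,s_*)=\gm_1(0)=\gm_0(0)+\eps e$. Since $H\ge0$, Lemma~\ref{lem:tent} gives
\[
6\eps\le6\,e\cdot\big(\GA(1,s_*)-\GA(0,s_*)\big)=\int_0^16\,e\cdot v(t,s_*)\dd t\le\ell\le6\eps .
\]
Equality holds throughout. So $\GA(0,s_*)=\gm_0(0)$, and $v(t)=\alpha(t)\,\Theta_{\GA(t),s_*}e$ for a.e.\ $t$, where $\alpha\ge0$ and $\int_0^1\alpha\dd t=\eps$.

When $\alpha(t)>0$, the function $v'(t)$ jumps at the point that lies at arclength $2$ after $s_*$. For a.e.\ such $t$, this point is an atom of the control measure of Lemma~\ref{lem:control}. There are only countably many atoms. Hence there are a point $a\ne s_*$ and a set $\Tt_1$ of times of positive measure on which $\alpha>0$ and
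\[
R(t):=\int_{s_*}^a|u(t)|\dd s=2 .
\]
The function $R$ is absolutely continuous, so $R'=0$ a.e.\ on $\Tt_1$. On the other hand, at these times $v'=-\frac\alpha2|u|e$ on $(s_*,a)$, and so
\[
R'(t)=\int_{s_*}^aT\cdot v'\dd s=\frac{\alpha(t)}2\,e\cdot\big(\GA(t,s_*)-\GA(t,a)\big).
\]
The last scalar product is positive at $t=0$, because $H>0$ away from $0$. It is non-decreasing in $t$, because the tent is maximal at $s_*$. So $R'>0$ a.e.\ on $\Tt_1$, which is a contradiction. Together with Step~1, this proves the theorem.
\end{proof}

\begin{rem}[{\bf weaker measurability}]\label{rem:weak}
Call $\GA(t)=\gm_0+\int_0^tv\dd\tau$ a \emph{generalized path} if it takes values in $\Bb$, if $v$ is measurable as a map into $L^1$, and if $\int_0^1\|v\|_{BV^2}^2\dd t<\infty$. The martingale construction of~\cite{NPV} leads to velocities of this kind. After rescaling time, $\GA^*$ is a generalized path with energy exactly $(6\eps)^2$. The two outer hinges of its velocity slide towards the point that is being pulled.

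If a generalized path has $v(t)\in X_\mu$ for a.e.\ $t$, for one finite measure $\mu$, then it belongs to $\Pp(\gm_0,\GA(1))$. Indeed, $X_\mu$ is separable and $t\mapsto\|v(t)-f\|_{BV^2}$ is measurable for every $f$, by lower semicontinuity, so $v$ is strongly measurable. Consequently, for all the pairs of Theorems~\ref{thm:dense}, \ref{thm:smooth} and~\ref{thm:geom}, a generalized path with energy at most $d^2$ cannot have a control measure. In particular, its velocity lies outside $W^{2,1}$ for a set of times of positive measure, even when both endpoints are $C^\infty$.
\end{rem}

\section{Conclusion}

For the $BV^2$ metric, shortest paths with Bochner velocity fail to exist near every curve, between some smooth curves, and between some geometric curves. Any general existence theorem has to admit velocities whose singularities move along the curve. For the $W^{2,1}$ metric, weakening the measurability does not help, because that space is separable.

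Two questions remain open. We do not know whether the targets that are reached by a geodesic are also dense near each curve, as they are in Ekeland's theorem. Moreover, our geometric example needs length greater than $6$, and its target has a corner. We do not know whether two smooth shapes can fail to be joined by a geodesic up to reparameterization.

\end{document}
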